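# Federated Learning for Data Streams with Informative Arrival Times

Claude

*Autonomous unpublished manuscript*

**Abstract.** Analyses of federated learning (FL) on i.i.d. data streams take arrival times to be independent of the samples. We ask what is lost without this independence. Each client still reads an i.i.d. sequence, in order and without omissions, at one to three samples per round. Only the pace may depend on the data. We consider $M$ identically distributed clients with memories of $C$ samples, $T\ge M$ rounds, and $L$-smooth convex losses on a domain of diameter $D$. The minimax excess risk of first-order methods is, up to logarithmic factors,
$$\frac{\sigma D}{\sqrt{MT}}+\frac{LD^2}{MT}+\frac{LD^2J^2}{T^2(MC+J)}.$$
Here $\sigma$ is the gradient noise at the optimum, and $J$ bounds either how far the arrival process looks ahead or how far it departs from its nominal schedule. The last term is new and persists under unlimited communication. With no restriction on the dependence and $\sigma=0$, the whole federation's data is worth no more than its total memory plus the stream of a single client.

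## 1 Introduction

Marfoq et al. (2023) describe a streaming client by a distribution, a counting process and a finite memory. Their analysis fixes the counting process and treats the samples as i.i.d. given it. The two can, however, be dependent. For example, an order-preserving queue between a sensor and a client may release measurements at a speed that depends on its content.

Some effects of this dependence are easy to repair. Suppose that samples are fair signs, and that a client receives one sample when the next sign is $+1$ and three when it is $-1$. The batch average then has mean $1/3$, but the batch sum is still unbiased. Our question is: *can timing alone cause a loss that no algorithm can repair, and how much memory prevents it?*

**Our contributions.** We determine the minimax error under data-dependent arrival times, up to logarithmic factors. The result covers identically distributed clients, and also heterogeneous clients when $J\le MC$ and $C$ is at least logarithmic. The lower bound uses a counting process that makes every useful sample arrive either before it can be recognized or after it was needed. It holds for randomized algorithms with data-dependent memory update rules. The matching algorithm computes at most two gradients per sample. Two consequences are that timing can make $T$ clients no better than one, and that a memory of about $J^2/T$ samples removes the loss.

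**Paper outline.** Section 2 discusses earlier work and Section 3 defines the model. Section 4 presents the algorithm and the two bounds. Section 5 applies them to the low-noise regime, and Section 6 lists what remains open. All proofs are in Appendix A.

## 2 Related Work

Work following Marfoq et al. (2023) has studied cache update rules (Wang et al., 2023), admission and retention policies (Zhao and Liang, 2026), Markovian samples (Kavian et al., 2026), and drifting distributions with exogenous arrival times (Dorn et al., 2026). We keep the sample sequences i.i.d. and let the counting process depend on them. To our knowledge, this case has not been analyzed.

For fixed batch sizes, Woodworth and Srebro (2021) give optimal rates for smooth convex losses with little noise at the optimum. These correspond to our first two terms. The closest work is that of Novoselov et al. (2026), who determine the minimax rate of federated interpolation problems with reusable samples. Their hard loss puts independent Bernoulli coins on the links of a hidden chain. We use a loss of the same type, together with the random rotation and flat region of Woodworth et al. (2018). In their setting, progress along the chain is limited by communication. In ours, communication may be free, and progress is limited by the counting process that we construct.

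Other forms of irregular timing have been considered. Eichner et al. (2019) prove lower bounds for block-cyclic sequences, which are not i.i.d. Tyurin (2025) allows arbitrary worker speeds that are independent of the samples. Dahan et al. (2026) study gradients returned after data-dependent delays, whereas here every gradient is returned at once. The idea of a scheduler that knows the future of random sequences goes back to the clairvoyant demon of Coppersmith et al. (1993).

Our algorithm combines known tools. It uses sampled anchor gradients (Frostig et al., 2015), an inner loop on a single machine (Lee et al., 2017), the momentum of Allen-Zhu (2017), the second proximal term of Lan (2016), and the weight recursion of Song et al. (2020). Skipping samples to restore independence is a standard device for mixing sequences (Yu, 1994).

## 3 Problem Formulation

Client $m\in[M]$ has a *tape* $z_m^{(1)},z_m^{(2)},\dots$ of i.i.d. samples from $\mathcal P_m$. Different tapes are independent. At round $t\in[T]$, the client receives the batch
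$$\mathcal B_m^{(t)}=\{z_m^{(i)}:N_m^{(t-1)}<i\le N_m^{(t)}\},\qquad N_m^{(0)}=0,\qquad N_m^{(t)}-N_m^{(t-1)}\in\{1,2,3\}.$$
We call the family of counting processes a *clock*. It may be any measurable function of the tapes and of an independent seed $\omega$. It does not observe the algorithm. For $J\in[T]$, we consider two restrictions.

- A clock has **drift** at most $J$ if $|N_m^{(t)}-2t|\le J$ for all $m$ and $t$.
- A clock has **foresight** at most $J$ if the batch sizes of each round $t$ are a function of $\omega$ and of the prefixes $(z_m^{(i)}:i\le N_m^{(t-1)}+J)$, $m\in[M]$.

A clock that depends only on $\omega$ has foresight at most $1$. Every clock has drift at most $T$.

As in Marfoq et al. (2023), a round consists of a broadcast, a memory update, local computation and a reply to the server. Memories start empty and satisfy
$$\mathcal M_m^{(t)}\subseteq\mathcal M_m^{(t-1)}\cup\mathcal B_m^{(t)},\qquad |\mathcal M_m^{(t)}|\le C.$$
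The loss and the samples are accessed only through queries. A query returns $\ell(\theta;z)$ and $\nabla\ell(\theta;z)$ for a chosen $\theta\in\mathbb R^d$ and a sample $z$ currently in memory.

An algorithm may be randomized. It knows the problem parameters, observes the batch sizes, and may remember all answers. It makes at most $Q$ queries, all within distance $R$ of the domain $\Theta$. The bounds $Q$ and $R$ are arbitrary but do not depend on $d$.

Let $\mathcal P=\frac1M\sum_m\mathcal P_m$ and $F(\theta)=\mathbb E_{z\sim\mathcal P}\,\ell(\theta;z)$. Let $\theta^*$ minimize $F$ over $\Theta$, and put $\Delta(\theta)=F(\theta)-F(\theta^*)$. The error of an output $\hat\theta\in\Theta$ is $\epsilon_{\rm true}=\mathbb E\,\Delta(\hat\theta)$.

We assume $C\ge3$, so that a batch fits in memory. We also assume $M\le T$, so that the usual cost $LD^2/T^2$ of having only $T$ rounds is never dominant. We write
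$$h=\lceil\log_2(16MT)\rceil,\qquad k_0=\lceil\log_2h\rceil .$$
The symbols $\tilde O$ and $\tilde\Theta$ hide absolute constants and powers of $h$.

## 4 A Clock-Oblivious Algorithm for Data Streams

Algorithm 1 divides time into $2k$ windows, two per phase. At the start of a window, each client *designates* $2u$ upcoming samples that are certain to arrive during that window. The iterates depend on the designated samples and not on the rounds at which they arrive.

> **Algorithm 1.** *Input:* positive integers $k,u,I,\beta$ and a real $\nu>0$.
>
> Initialize $\tilde x=\tilde w\in\Theta$ and $A=1/(4L)$. In each of $k$ phases:
>
> 1. Set $a=\sqrt{\nu A/(4L)}$, $\eta=a/I$, $U=A/(2I)$, $V=A/2$ and $S=U+V+\eta$.
> 2. *First window.* Let $\hat g$ be the average of $\nabla\ell(\tilde x;z)$ over the first $u$ designated samples of every client.
> 3. *Second window.* Set $y_0=\tilde x$ and $w_0=\tilde w$. For $i=1,\dots,I$, take a batch $Z_i$ of $\beta$ unused designated samples and compute
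> $$\begin{aligned}x_i&=(U\tilde x+Vy_{i-1}+\eta w_{i-1})/S,\\ g_i&=\hat g+\tfrac1\beta\textstyle\sum_{z\in Z_i}\big(\nabla\ell(x_i;z)-\nabla\ell(\tilde x;z)\big),\\ w_i&=\operatorname*{arg\,min}_{w\in\Theta}\ \eta\langle g_i,w\rangle+\tfrac12\|w-w_{i-1}\|^2+\tfrac1{2I}\|w-\tilde w\|^2,\\ y_i&=(U\tilde x+Vy_{i-1}+\eta w_i)/S.\end{aligned}$$
> 4. Update $\tilde x\gets\dfrac{(U+\eta)\sum_{i=1}^Iy_i+Vy_I}{A+a}$, $\ \tilde w\gets\dfrac{w_I}2+\dfrac1{2I}\displaystyle\sum_{i=1}^Iw_i$ and $A\gets A+a$.
>
> *Output:* $\tilde x$.

The batches $Z_i$ are supplied in one of two ways.

- **Local.** Client 1 runs step 3 alone as its designated samples arrive, with $I=u$ and $\beta=1$. This mode requires identical distributions.
- **Stored.** Let $C'=\min\{C,u\}$. In the first window, each client stores the $C'$ designated samples that follow those used in step 2. The server then performs one inner step per round, with
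$$I=\beta=\max\Big\{1,\big\lfloor\min\{u,\sqrt{MC'/6}\}\big\rfloor\Big\}.$$
With identical distributions, the stored samples are split into batches in a fixed way. Otherwise, each sample is requested from an independent uniformly random client. If that client has none left, the algorithm stops with an arbitrary output.

### 4.1 General Analysis

The first four assumptions are those of Marfoq et al. (2023), with the loss bound normalized to $LD^2$.

**Assumption 1** (Bounded loss). $\ell(\theta;z)\in[0,LD^2]$ for all $\theta\in\Theta$ and all $z$.

**Assumption 2** (Bounded domain). $\Theta$ is compact and convex, with diameter $D$.

**Assumption 3** (Convexity). Every $\ell(\cdot;z)$ is convex on $\mathbb R^d$.

**Assumption 4** (Smoothness). Every $\ell(\cdot;z)$ is $L$-smooth on $\mathbb R^d$.

**Assumption 5** (Noise at the optimum). Under each $\mathcal P_m$, the variance of $\nabla\ell(\theta^*;z)$ is at most $\sigma^2$, where $0\le\sigma\le LD$.

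The analysis separates timing from optimization. The first lemma (proof in Appendix A.1) extracts an independent array from the streams.

**Lemma 4.1.** *Suppose that one of the following holds:*

- *(a) the clock has drift at most $J$, $u\ge J$ and $6ku\le T$;*
- *(b) the clock has foresight at most $J$, $u\ge J$ and $6ku\le T$;*
- *(c) the clock is arbitrary and $16^ku\le T$.*

*Then there are $2k$ consecutive windows in $[T]$, each of at least $u$ rounds, and a rule that designates $2u$ samples per client at the start of each window. Every designated sample arrives within its window. The designated samples are mutually independent, and those of client $m$ have law $\mathcal P_m$.*

The second lemma (proof in Appendix A.2) bounds the error on such an array.

**Lemma 4.2.** *Let Assumptions 1–5 hold, with $k\ge2k_0$ and $u\le T$. Suppose that all samples used are independent, that those of step 2 follow their clients' distributions, and that those of step 3 follow $\mathcal P$. Put*
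$$\bar\nu=\min\{I^2,I\beta\},\qquad \nu=\min\Big\{\bar\nu,\ \frac{Mu}k,\ \frac{LD}\sigma\sqrt{\frac{Mu}{k^3}}\Big\},$$
*where the last entry is omitted if $\sigma=0$. Then*
$$\epsilon_{\rm true}\le300\left(\frac{\sigma D}{\sqrt{Mku}}+\frac{LD^2}{Mku}+\frac{LD^2}{k^2\bar\nu}\right).$$

### 4.2 Bounding the Error from Above

Define
$$\psi(K)=\frac{\sigma D}{\sqrt{MT}}+\frac{LD^2}{MT}+\frac{LD^2J^2}{T^2K}.$$

**Theorem 4.3.** *Let Assumptions 1–5 hold. For clocks with drift at most $J$, and likewise for clocks with foresight at most $J$, Algorithm 1 can be configured so that:*

1. *$\epsilon_{\rm true}=\tilde O(\psi(MC+J))$ if $\mathcal P_1=\dots=\mathcal P_M$;*
2. *$\epsilon_{\rm true}=\tilde O(\psi(MC))$ for arbitrary distributions, if $C\ge2h$.*

*Both bounds hold without logarithmic factors when $J\le T/(12k_0)$.*

The proof is in Appendix A.3. Roughly, the clients can synchronize by sample index $T/J$ times. Between two synchronizations, the clock cannot interfere with the $MC$ stored samples, nor with the next $J$ samples of one client processed in order.

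### 4.3 Bounding the Error from Below

Algorithm 1 uses most of its samples only at the anchor $\tilde x$. Theorem 4.4 (proof in Appendix A.4) shows that they cannot be put to substantially better use.

**Theorem 4.4.** *There is an absolute constant $c>0$ with the following property. For every algorithm, there are an instance satisfying Assumptions 1–5 with $\mathcal P_1=\dots=\mathcal P_M$, and a clock whose drift and foresight are both at most $J$, such that*
$$\epsilon_{\rm true}\ge c\,h^{-12}\,\psi(MC+J).$$
*Each client's counting process depends only on its own tape. The bound holds even if a central agent, who sees every answer immediately, chooses all queries and memory updates.*

The hard loss is a chain whose links must be discovered in order, and each sample carries each link with a small probability. Time is divided into periods, and each period is assigned a group of links. With a regular clock and many clients, the links of the current group would soon appear somewhere. Our clock changes each client's speed so that no sample carrying these links arrives during their period.

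Two difficulties remain. The clock must succeed at all clients simultaneously, starting from round 1. Its speed changes also reveal information about which samples are worth storing. Steps 2 and 4 of the proof address these points.

### 4.4 Main Result

Let $\epsilon^\star$ be the infimum over algorithms of the worst-case error. The worst case ranges over all dimensions, all instances with identical distributions that satisfy Assumptions 1–5, and all clocks in a given class. Theorems 4.3 and 4.4 give the following result.

**Theorem 4.5.** *For the class of clocks with drift at most $J$, the class with foresight at most $J$, and their intersection,*
$$\epsilon^\star=\tilde\Theta\left(\frac{\sigma D}{\sqrt{MT}}+\frac{LD^2}{MT}+\frac{LD^2J^2}{T^2(MC+J)}\right).$$
*The same rate holds for heterogeneous clients when $C\ge2h$ and $J\le MC$.*

## 5 Case Study

The clock term increases with $J$, so it is at most $LD^2/(MC+T)\le LD^2/\sqrt{MT}$. Informative timing therefore costs at most logarithmic factors when $\sigma$ is of order $LD$. It matters when the model nearly fits the data. We take $\sigma=0$ and identical distributions, where data-independent clocks allow an error of order $LD^2/(MT)$.

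**Corollary 5.1.** *If $\sigma=0$, then*
$$\epsilon^\star=\frac{LD^2}{MT}\cdot\tilde\Theta\left(1+\min\Big\{\frac{J^2}{CT},\frac{MJ}T\Big\}\right).$$
*In particular, for unrestricted clocks and $C\le T$, we have $\epsilon^\star=\tilde\Theta\big(LD^2/(MC+T)\big)$.*

Up to logarithmic factors, the clock is thus harmless exactly when $C\gtrsim J^2/T$ or $J\lesssim T/M$. Buffering a stream to restore a regular pace would take a memory of order $J$, and learning needs less. Three memory slots already tolerate a drift of $\sqrt T$.

At the other extreme, take $M=T$, $C=3$ and an unrestricted clock. The error rises from order $LD^2/T^2$ to $\tilde\Theta(LD^2/T)$, which is the rate of a single client.

This regime gives a minimax justification for the idea behind the Historical strategy of Marfoq et al. (2023), which ignores new samples. In our hard instance, $\Theta$ is a ball and the losses are nonnegative and vanish at $\theta^*$. On such problems, $K$ accelerated steps with independent batches of size $b$ have error $O(LD^2/K^2+LD^2/(bK))$ (Woodworth and Srebro, 2021, Theorem 1). For $C\le T/2$, keeping the first $C$ samples of each client and ignoring the rest therefore gives $O(LD^2/(MC))$. One client working alone obtains $O(LD^2/T)$. Against unrestricted clocks, the better of these two strategies is optimal up to logarithmic factors.

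## 6 Conclusion

Independence between the counting process and the samples can be worth a factor of nearly $M$ in the error, even when every sample sequence is exactly i.i.d. We have determined how this factor depends on memory and on the freedom of the clock.

Several questions remain. For heterogeneous clients with $J\gg MC$, our bounds are $\psi(MC+J)$ and $\psi(MC)$, and we do not know which is tight. The lower bound uses first-order access in high dimension, so it does not cover clients that read and compress raw samples. Finally, we have not optimized the logarithmic factors, and Algorithm 1 needs to know $J$.

## A Proofs

### A.1 Proof of Lemma 4.1

**Case (a).** Use windows of $3u$ rounds. In the window $(t,t+3u]$, designate the indices in $(2t+J,\,2t+J+2u]$. They arrive in this window, because
$$N_m^{(t)}\le2t+J,\qquad N_m^{(t+3u)}\ge2t+6u-J\ge2t+J+2u.$$
The designated indices are deterministic and distinct, which gives independence.

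**Case (b).** Use the same windows and designate the indices in $(N_m^{(t)}+J,\,N_m^{(t)}+J+2u]$. They arrive within $J+2u\le3u$ rounds.

Fix a trajectory of the clock up to round $t$, ending at $(n_m)_{m\in[M]}$. By induction on the rounds, the event that this trajectory occurs depends only on $\omega$ and on the samples $z_m^{(i)}$ with $i\le n_m+J$. On this event, all previously designated samples of client $m$ have indices at most $n_m$. Conditionally on the trajectory and on those samples, the newly designated samples therefore have the required product law. Induction on the windows concludes.

**Case (c).** Put $t_0=0$ and $t_j=4^ju$ for $1\le j\le2k$. In the window $(t_{j-1},t_j]$, designate the indices in $(3t_{j-1},\,3t_{j-1}+2u]$. We have $N_m^{(t_{j-1})}\le3t_{j-1}$ and $N_m^{(t_j)}\ge t_j\ge3t_{j-1}+2u$. The indices are again deterministic and distinct. ∎

### A.2 Proof of Lemma 4.2

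Let $B_F(x,y)=F(x)-F(y)-\langle\nabla F(y),x-y\rangle$. A convex $L$-smooth function $f$ on $\mathbb R^d$ satisfies $\|\nabla f(x)-\nabla f(y)\|^2\le2LB_f(x,y)$ (Nesterov, 2004, Theorem 2.1.5). Hence
$$\mathbb E_{z\sim\mathcal P}\|\nabla\ell(x;z)-\nabla\ell(y;z)\|^2\le2LB_F(x,y).\tag{1}$$
Optimality of $\theta^*$ also gives $B_F(x,\theta^*)\le\Delta(x)$ for $x\in\Theta$. All iterates lie in $\Theta$.

**Gradient errors.** Condition on the start of a phase. Write
$$e=\hat g-\nabla F(\tilde x),\qquad g_i=\nabla F(x_i)+e+\xi_i.$$
The vector $e$ has mean zero, and $\xi_i$ has mean zero given everything before inner step $i$. By (1) and Assumption 5,
$$\mathbb E\|e\|^2\le\frac{2\sigma^2+4L\Delta(\tilde x)}{Mu},\qquad \mathbb E\|\xi_i\|^2\le\frac{2L}\beta\,\mathbb EB_F(\tilde x,x_i).\tag{2}$$
Since $a^2=\nu A/(4L)$, $S\ge A/2$ and $\nu\le\min\{I^2,I\beta\}$, we have
$$\frac{L\eta^2}{2S}\le\frac14,\qquad\frac{2L\eta^2}\beta\le U.\tag{3}$$

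**One inner step.** Note that $y_i-x_i=\eta(w_i-w_{i-1})/S$. Apply smoothness at $x_i$, and expand the linear part using $Sy_i=U\tilde x+Vy_{i-1}+\eta w_i$. Convexity and (3) give
$$S\Delta(y_i)\le U\Delta(\tilde x)+V\Delta(y_{i-1})-UB_F(\tilde x,x_i)+\eta\langle\nabla F(x_i),w_i-\theta^*\rangle+\tfrac14\|w_i-w_{i-1}\|^2.$$
With $r_i=\|w_i-\theta^*\|^2$, the optimality condition for $w_i$ gives
$$\eta\langle g_i,w_i-\theta^*\rangle\le\tfrac12\big(r_{i-1}-r_i-\|w_i-w_{i-1}\|^2\big)+\tfrac1{2I}\big(r_0-r_i-\|w_i-\tilde w\|^2\big).$$
Young's inequality gives
$$-\eta\langle\xi_i,w_i-\theta^*\rangle\le-\eta\langle\xi_i,w_{i-1}-\theta^*\rangle+\eta^2\|\xi_i\|^2+\tfrac14\|w_i-w_{i-1}\|^2,$$
$$-\eta\langle e,w_i-\theta^*\rangle\le-\eta\langle e,\tilde w-\theta^*\rangle+\tfrac{I\eta^2}2\|e\|^2+\tfrac1{2I}\|w_i-\tilde w\|^2.$$
The inner products on the right of the last two inequalities have mean zero. By (2) and (3), $\eta^2\mathbb E\|\xi_i\|^2\le U\,\mathbb EB_F(\tilde x,x_i)$. Adding the four inequalities, we obtain
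$$\mathbb E\,S\Delta(y_i)\le\mathbb E\Big[U\Delta(\tilde x)+V\Delta(y_{i-1})+\frac{r_{i-1}-r_i}2+\frac{r_0-r_i}{2I}+\frac{I\eta^2}2\|e\|^2\Big].\tag{4}$$

**One phase.** Let $A_j,\tilde x_j,\tilde w_j$ be the values after phase $j$, and put
$$\Phi_j=A_j\Delta(\tilde x_j)+\|\tilde w_j-\theta^*\|^2.$$
Sum (4) over $i$, use $IU+V=A$, and apply Jensen's inequality to the two averages in step 4. The expected increase of $\Phi$ is at most $a^2\mathbb E\|e\|^2/2$. By (2),
$$\mathbb E\Phi_j\le\Big(1+\frac\nu{2Mu}\Big)\mathbb E\Phi_{j-1}+\frac{\nu A_{j-1}\sigma^2}{4LMu}.$$
Since $\nu\le Mu/k$ and $\Phi_0\le5D^2/4$,
$$\mathbb E\Delta(\tilde x_k)\le1.65\left(\frac{5D^2}{4A_k}+\frac{k\nu\sigma^2}{4LMu}\right).\tag{5}$$

**Bound on $A_k$.** The numbers $\rho_j=4LA_j/\nu$ satisfy $\rho_0=1/\nu$ and $\rho_j=\rho_{j-1}+\sqrt{\rho_{j-1}}$. As $\nu\le MT\le2^h$, we get $\rho_{k_0}\ge\nu^{-2^{-k_0}}\ge1/2$. For $\rho\ge1/2$, we have $\sqrt{\rho+\sqrt\rho}\ge\sqrt\rho+1/3$. Thus $\sqrt{\rho_k}\ge(k-k_0)/3\ge k/6$, and $A_k\ge\nu k^2/(144L)$. Substituting this bound and the value of $\nu$ in (5) proves the lemma. ∎

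### A.3 Proof of Theorem 4.3

If $T$ is below an absolute constant, the result follows from $\Delta\le LD^2$ and $M\le T$. Since $16^{2k_0}\le(2h)^8$, we may therefore assume $T/16^{2k_0}\ge2h$. We distinguish two cases.

- If $J\le T/(12k_0)$, take $u=\max\{J,2h\}$ and $k=\lfloor T/(6u)\rfloor$. Use Lemma 4.1(a) or (b), and put $\Gamma=12$.
- Otherwise, take $k=2k_0$ and $u=\lfloor T/16^k\rfloor$. Use Lemma 4.1(c), and put $\Gamma=(2h)^8$.

In both cases $k\ge2k_0$, $ku\ge T/\Gamma$ and $2h\le u\le\max\{J,2h\}$. The bound of Lemma 4.2 is then at most
$$300\,\Gamma^2\left(\frac{\sigma D}{\sqrt{MT}}+\frac{LD^2}{MT}+\frac{LD^2u^2}{T^2\bar\nu}\right).\tag{6}$$

**Identical distributions.** Lemma 4.2 applies to both modes. The Local mode has $\bar\nu=u$, and the Stored mode has $\bar\nu\ge\min\{u^2,Mu,MC\}/24$. With the better of the two,
$$\frac{u^2}{T^2\bar\nu}=O\left(\frac1{T^2}+\frac u{MT^2}+\frac{u^2}{T^2(MC+u)}\right).$$
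The first two terms are at most $1/(MT)$. For the third, monotonicity in $u$ gives
$$\frac{u^2}{MC+u}\le\frac{J^2}{MC+J}+\frac{4h^2}M,$$
and $h^2=O(T)$. Together with (6), this proves part 1.

**Arbitrary distributions.** Use the Stored mode. Couple it with a version in which a client that runs out of stored samples receives additional independent ones. In that version, the samples of step 3 are i.i.d. from $\mathcal P$. The preceding calculation applies with $MC$ in place of $MC+u$ and $MC+J$.

Here $C'\ge2h\ge8$. The number of requests to one client in one phase is therefore binomial with mean at most $C'/6$. It exceeds $C'$ with probability at most $(C'/6)^{C'}/C'!\le2^{-C'}$. The two versions thus differ with probability at most $MT\,2^{-2h}\le1/(MT)$. This adds at most $LD^2/(MT)$ to the error. ∎

### A.4 Proof of Theorem 4.4

It suffices to prove a lower bound for each of the three terms of $\psi(MC+J)$ separately.

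**Statistical terms.** These are standard. Take $N_m^{(t)}=2t$, $\Theta=[-D/2,D/2]$ and a hidden uniform sign $\iota$.

First, let $\ell(\theta;z)=\sigma(D/2+z\theta)$, where $z=\pm1$ has mean $\iota\delta$ and $\delta=1/(4\sqrt{MT})$. The two laws of the $2MT$ samples have Kullback–Leibler divergence at most $8MT\delta^2=1/2$. By Pinsker's inequality, any guess of $\iota$ is wrong with probability at least $1/4$. The average error is therefore at least $\sigma\delta D/8$.

Second, let $\ell(\theta;z)=\frac L2z^2(\theta-zD/2)^2$, where $z=\iota$ with probability $1/(4MT)$ and $z=0$ otherwise. All samples vanish with probability at least $1/2$. The average error is therefore at least $LD^2/(64MT)$.

If $J<36h^2$, the third term of $\psi(MC+J)$ is $O(h^4LD^2/(MT))$, and we are done. Assume from now on that $J\ge36h^2$.

**Step 1: the instance.** Put
$$\tau=\Big\lfloor\frac J{36h^2}\Big\rfloor,\qquad\tau_e=\min\{2^e,\tau\},\qquad p=\frac1{1280h^4(MC+J)}.$$
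Divide time into *epochs* $e=0,1,\dots$, ending with the epoch that contains round $T$. Epoch $e$ consists of $h$ *blocks*. Each block consists of $8h$ *periods* of $\tau_e$ rounds. We define the clock on all these rounds and then truncate it at $T$.

Number the periods $s=1,\dots,P$, and let period $s$ be $(t_{s-1},t_s]$. There are at most $T$ epochs, and
$$P\le8h^2(\log_2\tau+2)+T/\tau\le80h^3T/J.$$
The chain has $n=hP$ *links*. Period $s$ is assigned the links $\Lambda_s=\{(s-1)h+1,\dots,sh\}$.

A sample is a vector $z\in\{0,1\}^n$ of independent Bernoulli$(p)$ bits. It *carries* link $j$ if $z_j=1$. Let $\Theta$ be the ball of radius $D/2$ about the origin, and let $v_1,\dots,v_n$ be uniformly random orthonormal vectors in $\mathbb R^d$. Define
$$\theta_0=\frac D{2\sqrt n},\qquad\theta_j=\langle v_j,\theta\rangle\ \ (j\ge1),\qquad\gamma=\frac{\theta_0}{4n},$$
$$\ell(\theta;z)=\frac L8\sum_{j=1}^nz_j\big(|\theta_{j-1}-\theta_j|-\gamma\big)_+^2 .\tag{7}$$
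This loss is convex. It is $L$-smooth because the difference operator has norm at most $2$. The loss and its gradient vanish at $\theta^*=\theta_0\sum_jv_j\in\Theta$. Hence Assumptions 1–5 hold for every $\sigma\ge0$.

If $|\theta_n|\le\gamma/2$, then $\sum_j(|\theta_{j-1}-\theta_j|-\gamma)_+\ge\theta_0/2$. The Cauchy–Schwarz inequality then gives
$$\Delta(\theta)\ge\frac{pLD^2}{128n^2}.\tag{8}$$

**Step 2: the clock.** We describe one client's clock through its *offset* $N^{(t)}-2t$. During epoch $e$, the offset will stay in $[0,4h\tau_{e+1}]$. The samples delivered in a period $s$ of that epoch then have indices in
$$\mathcal R_s=(2t_{s-1},\,2t_s+4h\tau_{e+1}],\qquad|\mathcal R_s|\le5h\tau_{e+1}.$$

Call $(s,i)$ an *obstacle* if $i\in\mathcal R_s$ and sample $i$ carries a link of $\Lambda_s$. Different pairs involve disjoint sets of bits, so these events are independent. The expected number of obstacles in epoch $e$ is at most
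$$\mu_e=8h^2\cdot5h\tau_{e+1}\cdot hp=\frac{\tau_{e+1}}{32(MC+J)}.$$
Thus $\mu_e\le1/2$ and $\mu_0\le1/(16M)$. An epoch has $h$ or more obstacles with probability at most $\mu_e^h/h!\le2^{-h}$.

Let $\mathcal G$ be the event that every client has no obstacle in epoch $0$ and fewer than $h$ obstacles in each epoch. Then
$$\Pr(\mathcal G^c)\le\tfrac1{16}+MT\,2^{-h}\le\tfrac18.\tag{9}$$

A constant offset $o$ *meets* the obstacle $(s,i)$ if $2t_{s-1}+o<i\le2t_s+o$. Set $o_0=0$, and make two choices for each epoch $e$.

- Let $o_{e+1}$ be the first of the $2h$ values $0,2\tau_{e+1},\dots,(4h-2)\tau_{e+1}$ that meets no obstacle of epochs $e$ and $e+1$. There are no obstacles after the last epoch.
- Let $\kappa_e$ be the first block of epoch $e$ that has no obstacle.

If no candidate qualifies, take the first candidate.

In epoch $e$, the client keeps offset $o_e$ until block $\kappa_e$. During that block it moves to $o_{e+1}$ using batches of size $1$ or $3$, and it then keeps $o_{e+1}$. The move takes at most $4h\tau_{e+1}\le8h\tau_e$ rounds, so it fits in the block. This clock has three properties.

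*(i) Its drift and foresight are at most $J$.* The offset lies in $[0,4h\tau]\subseteq[0,J]$. The batch size at a round $t$ of epoch $e$ depends only on obstacles of epochs up to $e+1$. These involve indices at most
$$2(t-1+16h^2\tau)+4h\tau\le N^{(t-1)}+J.$$

*(ii) On $\mathcal G$, no sample delivered in period $s$ carries a link of $\Lambda_s$.* An obstacle of epoch $e$ or $e+1$ excludes a half-open interval of offsets of length at most $2\tau_{e+1}$. It therefore excludes at most one candidate for $o_{e+1}$. There are fewer than $2h$ such obstacles, so some candidate qualifies. Likewise, one of the $h$ blocks has no obstacle. Outside that block the offset is $o_e$ or $o_{e+1}$, and neither meets an obstacle of epoch $e$.

*(iii) If period $s$ belongs to epoch $e$, the bits of $\Lambda_s$ affect a client's clock only through its triple $(o_e,o_{e+1},\kappa_e)$.* This triple depends only on that client's tape and takes at most $4h^3$ values.

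**Step 3: an idealized run.** Fix the algorithm's seed. We may assume that it respects its constraints on every sequence of answers. Call a sample *accessible* in period $s$ if it is in a memory at the end of period $s-1$ or is delivered during period $s$. Only accessible samples can be queried in that period.

We define an idealized run period by period. Let $j_s$ be the first link of $\Lambda_s$ that no accessible sample carries. If there is none, set $j_s=sh$ and say that the period *fails*. Queries in period $s$ are answered using only the terms $j<j_s$ of (7). The sequence $(j_s)$ is increasing.

**Step 4: memory rarely causes a failure.** Let $\mathcal E_s$ be the event that, in the idealized run, every link of $\Lambda_s$ is carried by a sample stored at the end of period $s-1$. By (ii), on $\mathcal G$ period $s$ can fail only if $\mathcal E_s$ occurs.

Condition on $v_1,\dots,v_n$ and on all bits of links outside $\Lambda_s$. The idealized run before period $s$ is then determined by the clocks. By (iii), it is determined by the clients' triples.

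Order the samples in each memory by index. For each $j\in\Lambda_s$, fix a client $m_j$ and one of its $C$ memory slots. There are $(MC)^h$ such choices. Condition also on the remaining bits of all clients outside $\{m_j:j\in\Lambda_s\}$, which fixes their triples.

Now prescribe values for the triples of the chosen clients. There are at most $(4h^3)^h$ prescriptions, and one of them is correct. For each prescription, the idealized run determines the index of the sample, if any, in each chosen slot. It does so without reading any unconditioned bit. The events that the slot chosen for $j$ carries link $j$ concern $h$ distinct unconditioned bits, so they all occur with probability at most $p^h$. A union bound gives
$$\Pr(\mathcal E_s)\le(4h^3MCp)^h\le2^{-h}.$$
At most $T$ periods start by round $T$. With (9), some period fails with probability at most $3/16$.

**Step 5: hidden directions cannot be guessed.** Treat the output as one more query in the last period of the run. Fix the tapes, a link $j$, and a query number $q\le Q+1$.

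As long as $j_s\le j$, the idealized run uses only $v_1,\dots,v_{j-1}$. These vectors therefore determine whether query $q$ occurs in a period with $j_s\le j$ and, if so, its location $\theta$. Given them, $v_j$ is uniform on the unit sphere of a subspace of dimension greater than $d-n$.

A uniform unit vector $v$ in $\mathbb R^r$ satisfies $\Pr(|\langle v,x\rangle|>\varepsilon\|x\|)\le2\exp(-r\varepsilon^2/2)$ (Ball, 1997, Lemma 2.2). Every query has $\|\theta\|\le R+D$. Choose
$$d\ge n+8(R+D)^2\gamma^{-2}\ln\big(32n(Q+1)\big).$$
By a union bound over $j$ and $q$, with probability at least $15/16$ every query $\theta$ of every period $s$ satisfies
$$|\theta_j|\le\gamma/2\qquad\text{for all }j\ge j_s.\tag{10}$$

**Step 6: conclusion.** With probability at least $3/4$, no period fails and (10) holds. On this event, consider a query in period $s$. The term $j_s$ of (7) vanishes because the queried sample does not carry that link. Each term $j>j_s$ has zero value and zero gradient by (10). The idealized answers are thus the true answers, and by induction the two runs coincide.

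The output then satisfies $|\hat\theta_n|\le\gamma/2$, so (8) applies. Averaging over the seed and the random vectors shows that some fixed choice of $v_1,\dots,v_n$ gives
$$\epsilon_{\rm true}\ge\frac34\cdot\frac{pLD^2}{128n^2}.$$
Since $n\le80h^4T/J$, this is at least an absolute constant times
$$\frac{LD^2J^2}{h^{12}\,T^2(MC+J)}.\qquad∎$$
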